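# A Two-Thirds Power Gap Bound for Generalized Bilevel Programs with Obstacle Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The square root of the standard gap function is an error bound for every strongly monotone variational inequality. The gap function itself is one for nondegenerate problems over polyhedra, but this fails for obstacle problems. We show that the correct exponent for them is 2/3. The follower has box constraints, and its mapping is either affine of symmetric M-matrix type, in any dimension, or a strongly monotone semilinear convection-diffusion operator, which need not be a gradient. For almost every value of one scalar load, a weighted $L^1$ distance to the solution is bounded by a multiple of the two-thirds power of the gap. No strict complementarity or free boundary regularity is assumed. The exponent is sharp, and so are our bounds on the exceptional loads. The same power is an exact penalty when the load has a bounded probability density and the objective is Lipschitz in the mean of that distance. It is locally exact for affine problems with one obstacle when the leader controls the load and has a smooth objective decreasing uniformly in the follower's variable.

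**Key words:** generalized bilevel programming, variational inequality, gap function, error bound, exact penalty, obstacle problem.

**AMS subject classification:** 49J40, 90C33, 90C31, 35J87

## 1 Introduction

We study the *generalized bilevel programming problem*

$$\text{GBLP}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in X,\ y\in S(x),$$

where $S(x)$ consists of the points $y\in Y(x)$ with $\langle F(x,y),y-z\rangle\le 0$ for all $z\in Y(x)$. The leader chooses $x$. The follower's response $y$ lies in a Hilbert space $V$ of finite or infinite dimension. On $Y(x)$ the *standard gap function*

$$G_0(x,y)=\sup\{\langle F(x,y),y-z\rangle: z\in Y(x)\}\in[0,\infty]$$

vanishes exactly on $S(x)$.

Ye, Zhu and Zhu [16] showed that an error bound for $y\in S(x)$ which is uniform in $x$ reduces GBLP to a single level problem with an exact penalty. They used two bounds built from $G_0$. The bound $G_0^{1/2}$ needs only strong monotonicity, or a pseudo version of it, and is independent of the dimension. The bound $G_0$, due to Marcotte and Zhu [10], needs in addition a polyhedron in $R^m$ and a nondegeneracy condition. It fails for the simplest obstacle problem, even with a multiplier bounded away from zero on the contact set (Example 6.1). This raises the question of how much of the improvement over the square root is independent of the dimension.

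We answer it for followers of obstacle type. Fix $x$ and drop it from the notation. Let $Y$ be a box, let $\psi$ be a nonnegative functional, and replace $F$ by $F-t\psi$, where $t$ is a scalar *load*. Write $u_t$ for the solution, $G_0(t,y)$ for the gap function, and $|v|_\psi=\langle\psi,|v|\rangle$. Suppose that one of the following holds.

(a) $F$ is affine, and its linear part is symmetric and coercive with the sign property of an M-matrix.

(b) $V=H_0^1(\Omega)$ with $\Omega$ bounded, $\psi=1$, and $F(y)=-\mathrm{div}(a\nabla y)+H(\cdot,y,\nabla y)-b$ is strongly monotone. Here $a$ is symmetric, bounded, measurable and uniformly elliptic, and $H$ has bounded continuous derivatives in $(y,\nabla y)$.

Our main result (Theorem 3.2 with Section 4) is that for almost every $t$ there is a finite $\delta(t)$ such that

$$|y-u_t|_\psi\le\delta(t)\,G_0(t,y)^{2/3}\qquad\forall y\in Y. \tag{1}$$

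The set where $\delta(t)>R$ has measure at most $C\|\psi\|_*^2R^{-3}$. The constant $C$ does not depend on the box. In case (a), with the energy norm on $V$, it is absolute. The exponent 2/3 cannot be increased. For affine problems with one obstacle we also determine the best error bound at every load, up to constant factors. The exact penalty results need either a random load or a leader who controls the load and whose objective satisfies a sign condition.

Fractional powers in finite dimensional error bounds and exact penalties appear in [9, 8]. Local minimizers of the gap penalty are studied in [17]. In function spaces the complementarity gap is used as a penalty in [4]. Duality gap estimates for obstacle problems bound the energy error by a square root; see [18] for a recent account. In [5] an energy gap controls a Bregman distance, under strict complementarity and geometric hypotheses on the free boundary. We know of no earlier bound with an exponent above 1/2 for the classes (a) and (b).

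Several ingredients are borrowed. Studying almost every member of a monotone family is the approach to generic free boundary regularity in [12, 3], although we use no regularity theory. Lemma 2.2 is a one-parameter form of Mignot's derivative formula [11]. The use of an adjoint problem to gain accuracy in a weak norm is the Aubin-Nitsche idea; see [13] for variational inequalities. The new steps are a bound on the quadratic variation along the solution path, its conversion into an error bound, and a comparison of convection-diffusion operators on arbitrary sets.

Section 2 studies the solution path, and Section 3 proves the error bounds under an abstract hypothesis on $F$. Section 4 verifies this hypothesis in cases (a) and (b). Section 5 gives the exact penalty representations. Section 6 relates our bound to those of [16] and contains the examples.

## 2 Admissible mappings and the solution path

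Throughout, $V$ is a separable real Hilbert space, continuously embedded in some $L^2$ space and ordered pointwise. We assume that $v^+\in V$ for all $v\in V$, and that the inner product satisfies

$$(v,w)\le0\quad\text{whenever } v\wedge w=0. \tag{2}$$

The dual $V^*$ has the norm $\|\cdot\|_*$ and the dual order, and $A_0:V\to V^*$ is the Riesz map. We fix $\psi\in V^*$ with $\psi\ge0$ and $\psi\ne0$.

By (2), the norms of $v^+$, $v^-$ and $|v|$ are at most $\|v\|$. The lattice operations are therefore bounded on $V$. Being continuous in $L^2$, they take convergent sequences in $V$ to weakly convergent ones.

**Definition 2.1** A *box* is a nonempty closed set $Y\subset V$ which, together with $y$ and $z$, contains every $v\in V$ with $y\wedge z\le v\le y\vee z$. It is *one-sided* if $y+v\in Y$ for all $y\in Y$ and $v\ge0$. An *ideal* is a subspace $I\subset V$ which, together with $v$, contains every $w\in V$ with $|w|\le|v|$.

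Boxes are convex. Any nonempty closed set defined by lower and upper obstacles is a box, and the obstacles may be thin. The closure of an ideal is an ideal: if $v_n\to v$ and $|w|\le|v|$, then $(w\wedge|v_n|)\vee(-|v_n|)$ tends weakly to $w$. In $R^m$ the ideals are the coordinate subspaces.

Fix $K\ge1$ and consider linear operators $A:V\to V^*$ with the following properties.

(A1) $\|A\|\le K$, and $\langle Av,v\rangle\ge\|v\|^2/K$ for all $v$.

(A2) $\langle Av,w\rangle\le0$ whenever $v\wedge w=0$.

These properties pass to the adjoint $A^*$, and they imply

$$\langle Av,v^+\rangle\ge\|v^+\|^2/K. \tag{3}$$

For a closed ideal $I$, the Lax-Milgram lemma gives a unique decomposition

$$\psi=Ah_I^A+\lambda_I^A,\qquad h_I^A\in I,\qquad \lambda_I^A=0\text{ on }I.$$

We omit the superscript when $A=A_0$.

**Lemma 2.1** *Let $A$ satisfy (A1) and (A2), and let $I,J$ be closed ideals.*

1. *If $q,w\ge0$ and $n>0$, then $\langle Aw,(q-nw)^+\rangle\le K^3\|q\|^2/(4n)$.*
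2. *$h_I^A\ge0$ and $\lambda_I^A\ge0$. If $I\subset J$, then $h_I^A\le h_J^A$.*
3. *$\langle A(h_I^A-h_J^A),h_I^A-h_J^A\rangle=\langle\lambda_I^A,h_J^A\rangle+\langle\lambda_J^A,h_I^A\rangle$.*

**Proof.** 1. Put $z=(q-nw)^+$. By (3),

$$n\langle Aw,z\rangle\le\langle Aq,z\rangle-\|z\|^2/K\le K^3\|q\|^2/4.$$

2. Write $h=h_I^A$ and $\lambda=\lambda_I^A$. Since $h^-\in I$, (3) gives $\|h^-\|^2/K\le-\langle\psi,h^-\rangle\le0$. For $q\ge0$ we have $q\wedge nh\in I$, so part 1 gives

$$\langle\lambda,q\rangle=\langle\psi-Ah,(q-nh)^+\rangle\ge-K^3\|q\|^2/(4n).$$

Letting $n\to\infty$ shows $\lambda\ge0$. If $I\subset J$ and $v=h_I^A-h_J^A$, then $v^+\in I$. Hence $\langle Av,v^+\rangle=0$ and $v^+=0$.

3. Use $A(h_I^A-h_J^A)=\lambda_J^A-\lambda_I^A$. ■

**Definition 2.2** [Admissibility] An operator $A$ is *admissible* with constant $K$ if it satisfies (A1), (A2) and

(A3) for $B\in\{A,A^*\}$ and every closed ideal $I$,

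$$K^{-1}h_I\le h_I^B\le Kh_I,\qquad K^{-1}\lambda_I\le\lambda_I^B\le K\lambda_I.$$

A mapping $F:V\to V^*$ is *admissible* with constant $K$ if for each pair $y,z\in V$ there is such an operator $A$ with $F(y)-F(z)=A(y-z)$.

In this section and the next, $Y$ is a box and $F$ is admissible with constant $K$. Then $F$ is Lipschitz and strongly monotone. So for each $t\in R$ there is a unique $u_t\in Y$ such that

$$\langle\xi_t,z-u_t\rangle\ge0\quad\forall z\in Y,\qquad\text{where }\xi_t:=F(u_t)-t\psi. \tag{4}$$

The sets

$$D_t^\pm=\{v\in V: u_t\pm\epsilon|v|\in Y\text{ for some }\epsilon>0\}$$

are ideals. Let $I_t^\pm$ be their closures, and put $I_t=I_t^-\cap I_t^+$. In $R^m$, $I_t$ is spanned by the coordinates at which neither bound is active.

**Lemma 2.2** *The path $u_t$ is nondecreasing and Lipschitz with constant $K\|\psi\|_*$. The ideals $I_t^-$ increase with $t$, and the ideals $I_t^+$ decrease. For almost every $t$, we have $\dot u_t\in I_t$, the functional $\dot\xi_t$ vanishes on $I_t$, and*

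$$K^{-1}h_{I_t}\le\dot u_t\le Kh_{I_t},\qquad K^{-1}\lambda_{I_t}\le-\dot\xi_t\le K\lambda_{I_t}. \tag{5}$$

**Proof.** The Lipschitz bound follows from (4) and strong monotonicity. Let $t<r$ and $w=(u_t-u_r)^+$. Both $u_t-w$ and $u_r+w$ lie in $Y$. Hence, for some admissible $A$,

$$0\ge\langle\xi_t-\xi_r,w\rangle=\langle A(u_t-u_r),w\rangle+(r-t)\langle\psi,w\rangle\ge\|w\|^2/K.$$

Thus $u_t\le u_r$. If $q\ge0$ and $u_t-q\in Y$, then $u_r-q$ lies between $u_t-q$ and $u_r$. So $D_t^-\subset D_r^-$, and similarly $D_r^+\subset D_t^+$.

The Lipschitz paths $u_t$ and $\xi_t$ are differentiable almost everywhere and are the integrals of their derivatives. Fix a point $t$ where both are differentiable. For $s>0$ we have $u_t-u_{t-s}\in D_t^-$ and $u_{t+s}-u_t\in D_t^+$. Therefore $\dot u_t\in I_t$.

If $u_t\pm v\in Y$, then (4) gives $\langle\xi_t,v\rangle=0$ and

$$|\langle\xi_{t+s},v\rangle|\le\langle\xi_{t+s},u_t-u_{t+s}\rangle\le\langle\xi_t-\xi_{t+s},u_{t+s}-u_t\rangle=O(s^2).$$

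So $\dot\xi_t$ vanishes on $D_t^-\cap D_t^+$. Given $0\le v\in I_t$, choose $v_n\in D_t^-$ and $v_n'\in D_t^+$ tending to $v$. Then $|v_n|\wedge|v_n'|$ lies in $D_t^-\cap D_t^+$ and tends weakly to $v$. Hence $\dot\xi_t$ vanishes on $I_t$.

Finally, write $F(u_{t+s})-F(u_t)=A_s(u_{t+s}-u_t)$ with $A_s$ admissible. Then $\theta_s:=\psi+\dot\xi_t-A_s\dot u_t\to0$ as $s\to0$. The element $z_s=h_{I_t}^{A_s}-\dot u_t$ of $I_t$ satisfies $\langle A_sz_s,z_s\rangle=\langle\theta_s,z_s\rangle$, so $z_s\to0$. Consequently

$$h_{I_t}^{A_s}\to\dot u_t,\qquad\lambda_{I_t}^{A_s}=\theta_s-\dot\xi_t-A_sz_s\to-\dot\xi_t,$$

and (5) follows from (A3). ■

The ideals $I_t$ are not nested, but their changes are controlled by a single bounded monotone function. Define

$$N(t)=\|h_{I_t^-}\|^2-\|h_{I_t^+}\|^2,\qquad \nu_t(s)=N(t+s)-N(t-s).$$

**Proposition 2.1** *The function $N$ is nondecreasing, $|N|\le\|\psi\|_*^2$, and*

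$$\|h_{I_r}-h_{I_{r'}}\|^2\le|N(r)-N(r')|\qquad\forall r,r'. \tag{6}$$

*Moreover, for $a<b$,*

$$\langle\xi_a-\xi_b,u_b-u_a\rangle\le\frac{K^2}2\int_a^b\!\!\int_a^b|N(r)-N(r')|\,dr\,dr'. \tag{7}$$

**Proof.** We have $h_I=P_IA_0^{-1}\psi$, where $P_I$ is the orthogonal projection onto $I$. This gives the first two assertions. It also gives

$$m(I):=\|h_I\|^2=\max_{v\in I}Q(v),\qquad Q(v)=2\langle\psi,v\rangle-\|v\|^2.$$

We use the standard lattice argument for supermodular maximization [15]. By the parallelogram law,

$$\|v\vee w\|^2+\|v\wedge w\|^2=\tfrac12\|v+w\|^2+\tfrac12\big\||v-w|\big\|^2\le\|v\|^2+\|w\|^2.$$

Thus $Q(v\vee w)+Q(v\wedge w)\ge Q(v)+Q(w)$. Let $I$ and $J\subset J'$ be closed ideals, and take $v=h_{J'\cap I}$ and $w=h_J$. These are nonnegative, so $v\wedge w\in J\cap I$ and $v\vee w\in J'$. Hence

$$m(J'\cap I)-m(J\cap I)\le m(J')-m(J). \tag{8}$$

Let $r<r'$. Both $I_r$ and $I_{r'}$ lie between $J_0=I_r^-\cap I_{r'}^+$ and $J_1=I_{r'}^-\cap I_r^+$. Therefore

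$$h_{I_r}-h_{I_{r'}}=(P_{I_r}-P_{I_{r'}})(h_{J_1}-h_{J_0}).$$

A difference of orthogonal projections has norm at most one. Applying (8) twice, we obtain

$$\begin{aligned}\|h_{I_r}-h_{I_{r'}}\|^2&\le[m(J_1)-m(I_r)]+[m(I_r)-m(J_0)]\\&\le[m(I_{r'}^-)-m(I_r^-)]+[m(I_r^+)-m(I_{r'}^+)],\end{aligned}$$

which is (6).

The left side of (7) equals $\iint\langle-\dot\xi_r,\dot u_{r'}\rangle$. By (5) this is at most $K^2\iint\langle\lambda_{I_r},h_{I_{r'}}\rangle$. Symmetrize in $r,r'$, and use Lemma 2.1(3) and (6). ■

## 3 Two-thirds power standard gap bound

The gap function at load $t$ is $G_0(t,y)=\sup_{z\in Y}\langle F(y)-t\psi,y-z\rangle$. All our error bounds come from the following inequality, which holds at every load.

**Theorem 3.1** *Let $Y$ be a box and $F$ be admissible with constant $K$. For all $t\in R$, $s>0$ and $y\in Y$,*

$$|y-u_t|_\psi\le5K^4\left(\frac{G_0(t,y)}s+s\,\nu_t(s)\right). \tag{9}$$

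**Proof.** Put $G=G_0(t,y)$, which we may assume finite. Let $\nu=\nu_t(s)$, $e=y-u_t$ and $w=e^+$. Choose an admissible $A$ with $F(y)-F(u_t)=Ae$. Taking $z=u_t$ in the definition of $G$ gives

$$G\ge\langle Ae,e\rangle+\langle\xi_t,e^+\rangle+\langle\xi_t,-e^-\rangle.$$

All three terms are nonnegative, because $u_t+e^+$ and $u_t-e^-$ lie in $Y$. Hence

$$\|e\|^2\le KG,\qquad\langle\xi_t,w\rangle\le G. \tag{10}$$

We decompose $\psi$ by solving adjoint problems at nearby loads. Put $p_r=h_{I_r}^{A^*}$ and $\pi_r=\lambda_{I_r}^{A^*}$, so that $\psi=A^*p_r+\pi_r$. By (A1), Lemma 2.1(3), (A3) and (6),

$$\|p_r-p_{r'}\|^2\le K^3\|h_{I_r}-h_{I_{r'}}\|^2\le K^3|N(r)-N(r')|.$$

In particular, $p_r$ and $\pi_r$ are bounded and have at most countably many discontinuities. Define

$$p=\int_{t-s}^tp_r\,dr,\qquad\pi=\int_t^{t+s}\pi_r\,dr,\qquad\rho=\int_t^{t+s}(p_r-p_{r-s})\,dr.$$

Then $s\psi=A^*p+\pi+A^*\rho$, so

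$$s\langle\psi,w\rangle=\langle Aw,p\rangle+\langle\pi,w\rangle+\langle Aw,\rho\rangle. \tag{11}$$

From (A3), (5) and the estimate for $p_r-p_{r'}$,

$$0\le p\le K^2(u_t-u_{t-s}),\qquad0\le\pi\le K^2(\xi_t-\xi_{t+s}),\qquad\|\rho\|\le K^{3/2}s\sqrt\nu.$$

We bound the three terms of (11) in turn.

*First term.* Let $q=p/K^2$, so that $u_t-q\in Y$, and let $q_n=q\wedge nw$. Since $q_n=0$ where $e\le0$, we have

$$y\wedge(u_t-q)\le y-q_n\le y,\qquad u_t\le u_t+q_n/n\le u_t\vee y.$$

Thus $y-q_n\in Y$ and $\langle\xi_t,q_n\rangle\ge0$. Also $e^-\wedge q_n=0$. By (A2) and Lemma 2.1(1),

$$G\ge\langle\xi_t+Ae,q_n\rangle\ge\langle Aw,q_n\rangle\ge\langle Aw,q\rangle-K^3\|q\|^2/(4n).$$

Letting $n\to\infty$ gives $\langle Aw,p\rangle\le K^2G$.

*Second term.* Apply (4) at load $t+s$ with $z=u_t+w$, then (4) at load $t$, and then (7):

$$-\langle\xi_{t+s},w\rangle\le-\langle\xi_{t+s},u_{t+s}-u_t\rangle\le\langle\xi_t-\xi_{t+s},u_{t+s}-u_t\rangle\le\tfrac12K^2s^2\nu.$$

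Together with (10) this gives $\langle\pi,w\rangle\le K^2G+\frac12K^4s^2\nu$.

*Third term.* Since $\|w\|\le\|e\|$, (10) gives

$$\langle Aw,\rho\rangle\le K^3s\sqrt{G\nu}\le\tfrac12K^2G+\tfrac12K^4s^2\nu.$$

Altogether $s\langle\psi,e^+\rangle\le\frac52K^2G+K^4s^2\nu$. Now replace $Y,F,t,y$ by $-Y,-F(-\,\cdot),-t,-y$. This preserves the hypotheses and the numbers $G$ and $\nu$, so the same estimate holds for $e^-$. Adding the two proves (9). ■

For $0<\gamma\le1$, let $\delta_\gamma(t)\in[0,\infty]$ be the infimum of the positive constants $\delta$ such that

$$|y-u_t|_\psi\le\delta\,G_0(t,y)^{\frac{1+\gamma}{2+\gamma}}\qquad\forall y\in Y.$$

The exponent ranges over $(1/2,2/3]$. Let $\mathcal H^\gamma_\infty(E)$ be the infimum of $\sum\ell_i^\gamma$ over countable covers of $E$ by intervals of lengths $\ell_i$. For $\gamma=1$ this is Lebesgue outer measure.

**Theorem 3.2** *Let $Y$ be a box and $F$ be admissible with constant $K$. For $0<\gamma\le1$ and $R>0$,*

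$$\mathcal H_\infty^\gamma\{t:\delta_\gamma(t)>R\}\le20\,\|\psi\|_*^2\left(\frac{10K^4}R\right)^{2+\gamma}.$$

*In particular, (1) holds for almost every $t$. The loads at which the error bound with exponent $\kappa\in(1/2,2/3]$ fails form a set of Hausdorff dimension at most $(2\kappa-1)/(1-\kappa)$.*

**Proof.** Let $\Lambda=(R/(10K^4))^{2+\gamma}$, and suppose that $\nu_t(s)\le\Lambda s^\gamma$ for all $s>0$. If $G=G_0(t,y)$ is positive and finite, take $s=(G/\Lambda)^{1/(2+\gamma)}$ in (9). If $G=0$, then $y=u_t$. It follows that $\delta_\gamma(t)\le R$.

So every $t$ with $\delta_\gamma(t)>R$ is the centre of an interval $[t-s,t+s]$ with $\nu_t(s)>\Lambda s^\gamma$. These intervals have bounded lengths. By the Vitali covering lemma there are disjoint ones, with radii $s_i$, whose fivefold enlargements cover the set. Since $N$ is monotone,

$$\sum(10s_i)^\gamma\le10\Lambda^{-1}(\sup N-\inf N)\le20\Lambda^{-1}\|\psi\|_*^2.$$

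Letting $R\to\infty$ gives the remaining assertions. ■

For affine problems with one obstacle, the best error bound can be read from one scalar function. Put

$$M(t)=\langle\psi,u_t\rangle,\qquad\Delta_t(s)=M(t+s)+M(t-s)-2M(t),$$

$$\omega_t(\epsilon)=\sup\{|y-u_t|_\psi:y\in Y,\ G_0(t,y)\le\epsilon\}.$$

**Theorem 3.3** *Let $Y$ be a one-sided box and $F(y)=Ay-b$, with $A$ admissible with constant $K$. Then $M$ is convex, $u_{t+s}+u_{t-s}-2u_t\ge0$, and for every $t$ and every $\epsilon>0$,*

$$\frac1{3K^4}\inf_{s>0}\Big\{\frac\epsilon s+\Delta_t(s)\Big\}\le\omega_t(\epsilon)\le10K^6\inf_{s>0}\Big\{\frac\epsilon s+\Delta_t(s)\Big\}.$$

**Proof.** Here $I_r^+=V$, so the ideals $I_r$ increase. By Lemma 2.2, $\dot u_r=h_{I_r}^A$ almost everywhere. This is nondecreasing in $r$ by Lemma 2.1(2), which proves the first two assertions.

For closed ideals $I\subset J$,

$$\langle\psi,h_J^A-h_I^A\rangle=\langle A(h_J^A-h_I^A),h_J^{A^*}\rangle=\langle\lambda_I^A,h_J^{A^*}\rangle.$$

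Compare this with the same identity for $A_0$, using (A3). We obtain $N(r')-N(r)\le K^2(M'(r')-M'(r))$ for all $r<r'$ outside a null set. Hence

$$\int_0^s\nu_t(r)\,dr\le K^2\Delta_t(s).$$

In particular $\frac s2\nu_t(\frac s2)\le K^2\Delta_t(s)$, and (9) at $s/2$ gives the upper bound.

For the lower bound take $y_{t,s}=\frac12(u_{t+s}+u_{t-s})$. Then $F(y_{t,s})-t\psi=\frac12(\xi_{t+s}+\xi_{t-s})$. We use (4), then (7) together with $|N(r)-N(r')|\le|N(r)-N(t)|+|N(r')-N(t)|$, to get

$$G_0(t,y_{t,s})\le\tfrac14\langle\xi_{t-s}-\xi_{t+s},u_{t+s}-u_{t-s}\rangle\le\tfrac12K^2s\int_0^s\nu_t(r)\,dr.$$

Therefore

$$G_0(t,y_{t,s})\le\tfrac12K^4s\Delta_t(s),\qquad\langle\psi,y_{t,s}-u_t\rangle=\tfrac12\Delta_t(s). \tag{12}$$

If $\Delta_t\equiv0$, the infimum is zero. Otherwise, since $\Delta_t$ is continuous and nondecreasing, some $s$ satisfies $\frac12K^4s\Delta_t(s)=\epsilon$. For this $s$,

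$$\epsilon/s+\Delta_t(s)\le\tfrac32K^4\Delta_t(s)\le3K^4\omega_t(\epsilon).\qquad■$$

## 4 Some admissible mappings

### 1. Symmetric operators of M-matrix type

The mapping $F(y)=A_0y-b$ is admissible with $K=1$, for every $\psi\ge0$. Thus any symmetric coercive form satisfying (2) is covered, by taking it as the inner product. Examples are positive definite symmetric matrices of any size with nonpositive off-diagonal entries, symmetric elliptic operators in divergence form with measurable coefficients, and fractional Laplacians with zero exterior data on bounded sets. This is case (a).

### 2. Semilinear convection-diffusion operators

Let $\Omega\subset R^d$ be bounded and open. Take $V=H_0^1(\Omega)$ with $(v,w)=\int a\nabla v\cdot\nabla w$, where $a$ is symmetric, bounded, measurable and uniformly elliptic. Take $\langle\psi,v\rangle=\int v$, so that $|\cdot|_\psi$ is the $L^1$ norm. We write $\|\cdot\|_q$ for the $L^q$ norm.

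Let $H:\Omega\times R\times R^d\to R$ be measurable in the first variable and $C^1$ in the others. Assume that its derivatives in these variables are bounded by $\ell$ and that $H(\cdot,0,0)\in L^2$. For $b\in V^*$ define

$$\langle F(y),w\rangle=(y,w)+\int H(\cdot,y,\nabla y)\,w-\langle b,w\rangle.$$

Condition (A3) compares solutions of Dirichlet problems on arbitrary subsets of $\Omega$. The classical comparisons of Green functions [2, 1] impose geometric conditions on the domain. We avoid these by applying De Giorgi's iteration (see [6]) to the ratio of the two solutions. The gain in the iteration comes from the constant right side.

**Theorem 4.1** *If the mapping $F$ above is strongly monotone on $V$ with modulus $\alpha\in(0,1]$, then it is admissible. The constant $K$ depends only on $\Omega$, the bounds on $a$, $\ell$ and $\alpha$.*

**Proof.** Let $\mathcal A$ be the set of operators of the form

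$$\langle Av,w\rangle=(v,w)+\int(\beta\cdot\nabla v)w+v(\beta'\cdot\nabla w)+cvw,\qquad|\beta|,|\beta'|,|c|\le\ell,$$

with measurable coefficients, which satisfy $\langle Av,v\rangle\ge\alpha\|v\|^2$. This set is bounded, contains $A_0$, and is closed under adjoints. Its members satisfy (A2) with equality, since a Sobolev function has zero gradient almost everywhere on its zero set.

The Gâteaux derivatives of $F$ belong to $\mathcal A$, and so do their averages along segments. Hence $F(y)-F(z)=A(y-z)$ for some $A\in\mathcal A$. It remains to prove (A3).

Fix $A_1,A_2\in\mathcal A$ and a closed ideal $I$, and write $h_i=h_I^{A_i}$ and $\lambda_i=\lambda_I^{A_i}$. It suffices to show that $h_1\le Kh_2$ and $\lambda_1\le K\lambda_2$. All constants below depend only on the data listed in the theorem.

*Step 1: comparison of $h_1$ and $h_2$.* For $k\ge2$ put

$$w_k=(h_1-kh_2)^+\in I,\qquad E(k)=\|w_k\|^2+k\|w_k\|_1.$$

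The operator $B=A_1-A_2$ satisfies

$$|\langle Bv,w\rangle|\le C(\|v\|\,\|w\|_2+\|v\|_2\|w\|).$$

Testing the equations for $h_1$ and $h_2$ with $w_k$ gives

$$\langle A_2(h_1-kh_2),w_k\rangle+(k-1)\|w_k\|_1=-\langle Bh_1,w_k\rangle.$$

So $E(k)\le C|\langle Bh_1,w_k\rangle|$. Since $\|h_1\|\le\|\psi\|_*/\alpha$, it follows that $E(k)\le C_0$ for all $k\ge2$.

Let $2\le j<k$ and $Q=k/(k-j)$. Then $0\le w_k\le w_j$, and

$$h_1=\frac{kw_j-jw_k}{k-j}\quad\text{on }\{w_k>0\}.$$

The gradients of the two sides agree almost everywhere on this set. The integrand of $\langle Bv,w_k\rangle$ vanishes almost everywhere outside it, for any $v$. We may therefore substitute the right side for $h_1$, which gives

$$E(k)\le CQ(\|w_j\|+\|w_k\|)\|w_j\|_2.$$

By the inequalities of Young and Poincaré, $E(k)\le CQ^2\|w_j\|\,\|w_j\|_2$. Nash's inequality [14] states that $\|w\|_2\le C\|w\|^{1-\theta}\|w\|_1^\theta$ on $V$, with $\theta=2/(d+2)$. Consequently

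$$E(k)\le CQ^2j^{-\theta}E(j)^{1+\theta/2}.$$

Take $k_n=k_0(2-2^{-n})$ and $E_n=E(k_n)$. Then

$$E_{n+1}\le C_1k_0^{-\theta}4^nE_n^{1+\theta/2}.$$

Choose $k_0\ge2$ so that $C_1k_0^{-\theta}C_0^{\theta/2}\le4^{-2/\theta}$. Induction gives $E_n\le C_04^{-2n/\theta}$. As $\|w_{2k_0}\|_1\le E_n$ for all $n$, we conclude that $h_1\le K_0h_2$ with $K_0=2k_0$.

*Step 2: comparison of $\lambda_1$ and $\lambda_2$.* Let $K\ge K_0+1$ and $v=Kh_2-h_1\in I$. Then $0\le h_i\le K_0v$ for $i=1,2$. Let $0\le\varphi\in C_c^\infty(\Omega)$ and $\chi_\epsilon=(1-v/\epsilon)^+$. The function $\varphi(1-\chi_\epsilon)\in V$ lies between $0$ and a multiple of $v$, so it belongs to $I$. With $B_i=A_i-A_0$ we get

$$\begin{aligned}\langle K\lambda_2-\lambda_1,\varphi\rangle&=\langle K\lambda_2-\lambda_1,\varphi\chi_\epsilon\rangle\\&=(K-1)\int\varphi\chi_\epsilon+\frac1\epsilon\int_{\{0<v<\epsilon\}}\varphi\,a\nabla v\cdot\nabla v\\&\quad-\int\chi_\epsilon\,a\nabla v\cdot\nabla\varphi+\langle B_1h_1-KB_2h_2,\varphi\chi_\epsilon\rangle.\end{aligned}$$

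The terms on the middle line are nonnegative. The integrands on the last line vanish almost everywhere outside $\{0<v<\epsilon\}$. On that set $h_i|\nabla\chi_\epsilon|\le K_0|\nabla v|$, so they have an integrable majorant independent of $\epsilon$. The last line therefore tends to zero with $\epsilon$.

Thus $\langle K\lambda_2-\lambda_1,\varphi\rangle\ge0$, and $\lambda_1\le K\lambda_2$ by density. Enlarging $K$ so that (A1) holds completes the proof. ■

## 5 Global and local exact penalty representations

We now restore the leader's variable. Assume that each $Y(x)$ is a box and that each $F(x,\cdot)$ is admissible, with $K$ independent of $x$. Write $u_t(x)$ and $G_0(x,t,y)$ for the solution and the gap function of $F(x,\cdot)-t\psi$ on $Y(x)$.

Suppose first that the load is a random variable $\tau$, revealed to the follower after the leader has acted. Assume that $\tau$ has finite mean and a density bounded by $\sigma$. Let $\mathcal Y(x)$ be the set of Borel maps $y:R\to Y(x)$ with $\mathbb E\|y(\tau)\|<\infty$, and put

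$$r(x,y)=\mathbb E\,G_0(x,\tau,y(\tau)).$$

By (10), $r(x,y)=0$ if and only if $y(\tau)=u_\tau(x)$ almost surely. The bilevel problem and its penalized version are

$$\text{RP}\qquad\text{minimize } f(x,y)\quad\text{subject to } r(x,y)=0,\ x\in X,\ y\in\mathcal Y(x),$$

$$\text{RP}_\mu\qquad\text{minimize } f(x,y)+\mu\,r(x,y)^{2/3}\quad\text{subject to } x\in X,\ y\in\mathcal Y(x).$$

One random scalar is enough to make the error bound uniform in the sense of [16], however many constraints the follower has.

**Theorem 5.1** *Under the assumptions above, let $\delta=16K^4(\sigma\|\psi\|_*^2)^{1/3}$. Then*

$$\mathbb E|y(\tau)-u_\tau(x)|_\psi\le\delta\,r(x,y)^{2/3}\qquad\forall x\in X,\ y\in\mathcal Y(x). \tag{13}$$

*Suppose also that $|f(x,y)-f(x,y')|\le L\,\mathbb E|y(\tau)-y'(\tau)|_\psi$ for all $x\in X$ and $y,y'\in\mathcal Y(x)$. Then for $\mu>L\delta$, problems RP and RP$_\mu$ have the same optimal value and the same global solutions. With the penalty $\mu r$ in place of $\mu r^{2/3}$, for any $\mu>0$, the optimal value falls below that of RP by at most $4(L\delta)^3/(27\mu^2)$.*

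**Proof.** For each $x$,

$$\int_R\nu_t(s)\,dt=2s(\sup N-\inf N)\le4s\|\psi\|_*^2.$$

Taking expectations in (9) bounds the left side of (13) by $5K^4(r/s+4\sigma\|\psi\|_*^2s^2)$. For $0<r<\infty$, choose $s$ so that the two terms are equal. This gives (13), which is trivial for the other values of $r$.

By (13),

$$f(x,y)+\mu r(x,y)^{2/3}\ge f(x,u_\cdot(x))+(\mu-L\delta)\,r(x,y)^{2/3}.$$

The point $(x,u_\cdot(x))$ is feasible for RP. So the optimal values agree, and every solution of RP$_\mu$ has $r=0$. The solution sets therefore coincide. The last assertion follows from

$$\max_{r\ge0}\,(L\delta r^{2/3}-\mu r)=\frac{4(L\delta)^3}{27\mu^2}.\qquad■$$

Suppose next that the load is chosen by the leader, and that $X$ is a metric space:

$$\text{CP}\qquad\text{minimize } f(x,t,y)\quad\text{subject to } x\in X,\ t\in R,\ y=u_t(x).$$

A statement about almost every load says nothing about the optimal one. Under a sign condition, however, optimality itself supplies the estimate that we need.

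**Theorem 5.2** *Let each $Y(x)$ be a one-sided box. Let each $F(x,\cdot)$ be affine, with linear part admissible with constant $K$. Let $(x^*,t^*,y^*)$ be a local solution of CP, and let $u_{t^*}(\cdot)$ be continuous at $x^*$. Assume that $f(x,\cdot,\cdot)$ has a Lipschitz derivative on $R\times V$, uniformly in $x$. Assume also that for some $L\ge c>0$,*

$$-L\psi\le\nabla_yf(x,t,u_t(x))\le-c\psi\quad\text{for }(x,t)\text{ near }(x^*,t^*). \tag{14}$$

*Then for some $\mu>0$, the point $(x^*,t^*,y^*)$ is a local minimizer of $f+\mu G_0^{2/3}$ over $x\in X$, $t\in R$, $y\in Y(x)$.*

**Proof.** Put $\Phi(x,t)=f(x,t,u_t(x))$ and $\Phi^*=\Phi(x^*,t^*)$. By Lemma 2.2, $u_t(x)$ is jointly continuous at $(x^*,t^*)$. Choose a neighborhood $W$ of $x^*$ and $\eta\in(0,1]$ such that (14), $\Phi\ge\Phi^*$ and $\|u_t(x)-y^*\|\le1$ hold for $x\in W$ and $|t-t^*|\le2\eta$.

Let $x\in W$, $|t-t^*|\le\eta$ and $0<s\le\eta$. Let $y\in Y(x)$ satisfy $\|y-y^*\|\le1$. The constants $C$ below are independent of these choices.

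Expand $f(x,\cdot,\cdot)$ at $(t,u_t(x))$. Since $u_{t+s}+u_{t-s}-2u_t\ge0$, condition (14) gives

$$2\Phi^*\le\Phi(x,t+s)+\Phi(x,t-s)\le2\Phi(x,t)-c\Delta_t(s)+Cs^2. \tag{15}$$

With $e=y-u_t(x)$ and $G=G_0(x,t,y)$, the same expansion gives

$$f(x,t,y)\ge\Phi(x,t)-L|e|_\psi-C\|e\|^2. \tag{16}$$

Let $\theta=c/(20LK^6)$. Convexity of $M$ implies $\Delta_t(\theta s)\le\theta\Delta_t(s)$. By Theorem 3.3 and (15),

$$L|e|_\psi\le CG/s+\tfrac c2\Delta_t(s)\le CG/s+\Phi(x,t)-\Phi^*+Cs^2.$$

Inserting this and (10) into (16) yields

$$f(x,t,y)\ge\Phi^*-C(G/s+s^2).$$

If $0<G\le\eta^3$, take $s=G^{1/3}$ to get $f\ge\Phi^*-CG^{2/3}$. If $G=0$, then $f=\Phi\ge\Phi^*$. If $G>\eta^3$, then (16) and $\|e\|\le2$ give $f\ge\Phi^*-C\ge\Phi^*-C\eta^{-2}G^{2/3}$. ■

## 6 Relationships between error bounds and examples

For the distance $|\cdot|_\psi$, inequality (9) yields both exponents used in [16]. The square root follows from $\nu_t(s)\le2\|\psi\|_*^2$. For the exponent one, consider a symmetric M-matrix of size $m$. As in the parametric theory of such matrices [7], each coordinate changes status at most twice. So $N$ is locally constant outside a set $T$ of at most $2m$ loads, and for $t\notin T$,

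$$|y-u_t|_\psi\le\frac{5\,G_0(t,y)}{\mathrm{dist}(t,T)}.$$

This modulus deteriorates as the points of $T$ fill an interval, whereas Theorem 3.2 is independent of $m$.

The improvement is specific to the standard gap function. Take $F(y)=y$, $\psi=1$, $Y=[-1,1]$ and $|t|<1$. The value function gap and the differentiable gap $G_1$ of [16] both equal $\frac12(y-t)^2$, so neither admits an exponent above 1/2.

Our first example shows that 2/3 is optimal in Theorems 3.2, 5.1 and 5.2.

**Example 6.1** Let $V=H_0^1(-1,1)$, $F(y)=-y''$, $\psi=1$ and $Y=\{y\ge-1\}$. For $t<-2$ put $l=\sqrt{2/|t|}$. Then

$$u_t(\zeta)=-1+\tfrac{|t|}2\big((|\zeta|-1+l)^+\big)^2,\qquad M(t)=-2+\tfrac23\sqrt{2/|t|}.$$

The multiplier $\xi_t$ equals $|t|>2$ on the contact set. Since $M''(t)>0$, $\Delta_t(s)$ has exact order $s^2$ as $s\to0$. By Theorem 3.3, $\omega_t(\epsilon)$ has exact order $\epsilon^{2/3}$ as $\epsilon\to0$, for *every* $t<-2$.

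By (12), passing from $u_t$ to $y_{t,s}$ increases $\int y$ by an amount of order $s^2$, while the gap is $O(s^3)$. Both estimates are uniform for $t\in[-4,-3]$. For RP, let $\tau$ be uniform on this interval and take $f=-\mathbb E\int y(\tau)$. For CP, take $t^*=-3$ and

$$f(t,y)=M'(t^*)(t-t^*)+M''(t^*)(t-t^*)^2-\int y.$$

The hypotheses of Theorems 5.1 and 5.2 hold, respectively. In neither problem is a power above 2/3 an exact penalty.

Next we show that the estimates of the exceptional loads are sharp.

**Example 6.2** Let $P$ be a probability measure on $[0,1]$. Take $V=L^2(P)$, $\psi=1$, $Y=\{y\ge0\}$ and $F(y)(\zeta)=y(\zeta)+\zeta$. Then $u_t(\zeta)=(t-\zeta)^+$ and

$$\Delta_t(s)=\int(s-|t-\zeta|)^+\,dP(\zeta)\ge\tfrac s2P\big([t-\tfrac s2,t+\tfrac s2]\big).$$

Given $\gamma\in(0,1]$, let $P=\sum_{k\ge1}2^{-k}P_k$. Here $P_k$ is the natural measure on a self-similar Cantor set of dimension $\gamma_k<\gamma$, with $\gamma_k\to\gamma$. At each point $t$ of the $k$th set, $\Delta_t(s)\ge c_ks^{1+\gamma_k}$ for $s\le1$. Theorem 3.3 gives $\delta_\gamma(t)=\infty$ there. The exceptional set therefore has dimension exactly $\gamma$.

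If instead $P$ is the unit mass at $0$, then $G_0(t,u_t+e)=e(e+|t|)$ for $e\ge0$. So $\delta_1(t)\ge2^{-2/3}|t|^{-1/3}$, and the decay $R^{-3}$ in Theorem 3.2 cannot be improved.

The next two examples show that some structure is needed, even for operators arbitrarily close to the identity. Fix $0<\eta<1$.

**Example 6.3** Conditions (A1) and (A2) alone do not suffice. Let $V$ be the $\ell^2$ sum of copies of $R^2$. On the $k$th copy let

$$F(y)=(y_1-\eta y_2,\ y_2),\qquad\psi=(1/k,\ 2^{-k}),$$

with the single constraint $y_2\ge0$. For $t<0$ the $k$th block of $u_t$ is $(t/k,0)$. Adding $2^{-k}(\eta,1)$ to this block gives a point $y$ with

$$G_0(t,y)=(1+|t|)4^{-k},\qquad|y-u_t|_\psi\ge\eta2^{-k}/k.$$

No exponent above 1/2 is valid at any $t<0$.

**Example 6.4** Symmetry without the sign property does not suffice either. Let

$$Y=R\times[0,\infty),\qquad F(y)=(y_1+\eta y_2,\ \eta y_1+y_2),\qquad\psi=(1,\eta).$$

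Then $u_t=(t,0)$. For $y=u_t+e(-\eta,1)$ with $e>0$, we have $G_0(t,y)=(1-\eta^2)e^2$ and $|y-u_t|_\psi=2\eta e$. The best exponent is 1/2 at every load.

Finally, condition (14) cannot be omitted from Theorem 5.2.

**Example 6.5** Let $Y=R^2_+$, $F(y)=y$, $\psi=(1,1)$ and $f(t,y)=2y_1-y_2-t/2$. Then $f(t,u_t)=|t|/2$, so $(t,y)=(0,0)$ solves CP. At $t=0$ and $y=(0,e)$ with $e>0$, we have $f=-e$ and $G_0=e^2$. No power of $G_0$ above 1/2 is an exact penalty.
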